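\documentclass{article}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\title{Differentially Private Confidence Intervals for All Extrema of Parameters in a Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study private inference on the extrema of $k$ vector parameters when the score that ranks them is chosen after the release. If one record can affect every estimate, publishing the estimates requires noise of order $\sqrt k$. We show that for inference on extrema, $k$ can be replaced by a covering number of the estimates. In an arbitrary metric space, a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm names $m$ of the parameters and gives them multiplicities that can be matched one-to-one with the full list. Every matched pair is within $O(r_m+\tau\sqrt m\log^2(k/\delta))$, where $r_m$ is the best covering radius with $m$ centers and $\tau$ is the noise scale for a single statistic. The key step adds noise as a flow along a privately sampled graph sparsifier. For means in $\R^p$, one release gives valid confidence intervals for the maximum, and every other rank, of every Lipschitz score. A local lower bound shows that, outside a degenerate range, the price of privacy is $\min_m\{r_m+\tau\sqrt{mp}\}$. This is exact up to an absolute constant when $p\gtrsim\log^4(k/\delta)$, and up to a factor $O(\log^2(k/\delta))$ otherwise.
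\end{abstract}

\section{Introduction}
A confidence interval (CI) for the largest of several parameters has to allow for selection bias, because the largest estimate tends to be one whose error is favorable. \citet{fu2023} asked how to build such an interval under differential privacy (DP). They perturb the sufficient statistics and correct the bias with a parametric bootstrap, for a fixed number of parameters. They also observe that privacy budget should not be spent on quantities the analyst does not need.

Their motivating application is subgroup analysis. In practice the candidate subgroups are numerous and overlapping, and each effect is a vector $\beta_j\in\R^p$ covering several endpoints or time points. Which subgroup is best depends on a score $f$ that weighs benefit against harm. Different readers use different scores, often after seeing the results. We would therefore like a single release that gives a CI for $\max_jf(\beta_j)$ for every $f$.

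Publishing all $k$ estimates would suffice, but it multiplies the noise by $\sqrt k$. Erasing the labels after adding independent noise does not help: the average of the released points survives the erasure, and its noise is $\sqrt k$ times smaller than that of one point. Clustering the estimates and adding constant-scale noise to the cluster sizes is not private, since one record can push almost all $k$ estimates across a cluster boundary.

In this paper we determine what such a release costs. Let $r_m$ be the smallest radius at which $m$ of the estimates cover all the others, and let $\tau$ be the noise needed for one scalar statistic. We show that the cost is governed by
\begin{equation}
\Phi_p=\min_{1\le m\le k}\big\{r_m+\tau\sqrt{mp}\big\}.\label{phi}
\end{equation}
The choice $m=k$ is the cost of publishing everything. The minimum can be far smaller, and our method attains it without knowing the best $m$. The same release gives all ranks of all scores, although the lower bound already holds for maxima.

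\subsection{Related Literature}
\textbf{CI for Extrema Parameters.} Without privacy, selection bias is treated by \citet{guo2021} and \citet{andrews2024}. Under DP, besides \citet{fu2023}, \citet{bastian2025} test max-type hypotheses in high dimension. \citet{asi2025} release one parameter of a larger model, and \citet{pandey2026} release one resampling quantile. In these works the target is fixed before the release.

\textbf{Private Release of Many Statistics.} For $k$ labeled statistics the factor $\sqrt k$ is optimal \citep{buv2014,su2016,dagan2022}. The exponential mechanism \citep{mt2007}, run over all weighted sets of $m$ labels, solves our metric problem with an additive error linear in $m$, in exponential time. Scalar statistics can be sorted, and private quasi-concave optimization then locates a threshold with very mild dependence on $k$ \citep{cohen2023}. Vectors and general metric spaces have no such order.

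\textbf{Private Release of Unlabeled Data.} In anonymized histograms \citep{suresh2019,manurangsi2022}, private clustering \citep{gupta2010} and private measures \citep{bsv2024}, one person changes one count or one point. Here one person moves every point. \citet{imola2024} allow many points to move and release them after independent perturbation and shuffling, an approach subject to the averaging obstruction above. Perturbing cumulative counts, as \citet{suresh2019} does, can be viewed as adding a random flow on a path.

\textbf{Tools.} We use farthest-first traversal \citep{gonzalez1985} and sampling by effective resistance \citep{ss2011}. The lower bound adapts fingerprinting \citep{buv2014,dwork2015} and the group privacy argument of \citet{su2016}.

\textbf{Summary.} We know of no earlier private method, efficient or not, that matches all $k$ statistics in a general metric space with error growing as the square root of their covering number.

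\subsection{Contribution}
We make four contributions: (1) a polynomial-time private summary of $k$ statistics in any metric space, with error $O(r_m+\tau\sqrt m\log^2(k/\delta))$ for the best $m$; (2) a way to privatize counts that one record can change massively, by sending noise along a private sparsifier; (3) finite-sample CIs for all ranks of all Lipschitz scores, together with a nearly best subgroup for each score; and (4) a local lower bound showing that \eqref{phi} is the price of privacy.

\section{Preliminaries}
\subsection{Extrema and the Bottleneck Distance}
The \emph{bottleneck distance} between two lists of $k$ points in a metric space is
\[
W(x,y)=\min_{\pi}\max_j d(x_j,y_{\pi(j)}),
\]
where $\pi$ ranges over permutations. Write $f_{(i)}(x)$ for the $i$th largest of $f(x_1),\dots,f(x_k)$. For every 1-Lipschitz $f$ and every rank $i$,
\begin{equation}
|f_{(i)}(x)-f_{(i)}(y)|\le W(x,y).\label{ranks}
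\end{equation}
For maxima alone, $\sup_f|f_{(1)}(x)-f_{(1)}(y)|$ equals the Hausdorff distance $d_H$ between the two sets. To see that it is at least $d_H$, take $f$ to be the distance to either set. In particular $d_H\le W$.

\subsection{Differential Privacy}
Two data sets of $n$ records are \emph{neighbors} if they differ in one record.

\textbf{Definition 1} (Differential privacy, \citealp{dwork2006}). A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$\Pr(\mathcal A(X)\in O)\le e^\varepsilon\Pr(\mathcal A(X')\in O)+\delta$ for all neighbors $X,X'$ and all events $O$.

\textbf{Definition 2} (Cost). Fix neighbors $X,X'$. A step of a mechanism has \emph{cost} at most $c$ if, given any earlier outputs, the R\'enyi divergence of order $\omega$ between its two output laws is at most $\omega c^2/2$ for all $\omega>1$.

\textbf{Composition Theorem} \citep{bs2016}. An $(\varepsilon_0,0)$-DP step has cost at most $\varepsilon_0$. Adding $N(0,\sigma^2I)$ to a vector that changes by at most $u$ in Euclidean norm has cost at most $u/\sigma$. Squared costs add under adaptive composition. A total cost $c$ gives the inequality of Definition 1 with parameters $(c^2/2+c\sqrt{2\ln(1/\delta')},\delta')$, for any $\delta'\in(0,1)$.

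\textbf{Exponential Mechanism} \citep{mt2007}. Suppose each of at most $k$ scores changes by at most $\Delta$ between neighbors. Drawing an index with probability proportional to $\exp(\text{score}/b)$ is $(2\Delta/b,0)$-DP. The score drawn is within $bt$ of the largest with probability at least $1-ke^{-t}$.

\subsection{Flows and Sparsifiers}
For a weighted graph on a set $S$ with weights $K$, let $K(\partial A)$ be the total weight of the edges between $A$ and $S\setminus A$. For a vector $v$, let $v(A)=\sum_{a\in A}v(a)$. Let $\mathbf 1_a$ be the unit vector at $a$.

\textbf{Flow Theorem} \citep{gale1957}. Let edges $\{a_t,b_t\}$ have weights $c_t>0$. If $|v(A)|\le\eta\,c(\partial A)$ for all $A\subseteq S$, then $v=\sum_tu_tc_t(\mathbf 1_{a_t}-\mathbf 1_{b_t})$ for some $u$ with $|u_t|\le\eta$.

\textbf{Sparsifier Theorem} (\citealp{ss2011}, with the matrix Chernoff bound of \citealp{tropp2012}). Let a connected graph on $m$ vertices have weights $K_e$ and effective resistances $\Omega_e$. The numbers $K_e\Omega_e/(m-1)$ form a probability distribution. Draw $q$ edges $e_t$ independently from it, with weights $w_t=(m-1)/(q\Omega_{e_t})$. With probability at least $1-2me^{-q/(8m)}$,
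\[
\tfrac12K(\partial A)\le w(\partial A)\le2K(\partial A)\quad\text{for all }A.
\]

\section{Differentially Private Summary of the Parameters}
\subsection{Low-Sensitivity Metrics}
Each data set $X$ defines a pseudometric $d=d_X$ on the labels $[k]=\{1,\dots,k\}$, with $k\ge2$. Our only assumption is that
\begin{equation}
|d_X(i,j)-d_{X'}(i,j)|\le\Delta\quad\text{for all }i,j\text{ and all neighbors }X,X'.\label{sens}
\end{equation}
This holds for the distances between $k$ estimates in any metric space if one record moves each estimate by at most $\Delta/2$. Let
\[
r_m=\min_{|S|=m}\max_jd(j,S).
\]
A \emph{summary} is a set $S\subseteq[k]$ with positive integer multiplicities $\nu(a)$, $a\in S$, that sum to $k$. Its error $W(\nu)$ is the bottleneck distance between the list $(1,\dots,k)$ and the list containing each $a\in S$ exactly $\nu(a)$ times.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/4$, and
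\[
\ell=\ln\frac2\delta,\qquad\Lambda=\ln\frac{20k}\delta,\qquad\kappa=\frac{\varepsilon}{5\sqrt\ell},\qquad\tau=\frac\Delta\kappa.
\]
The method takes a parameter $P\ge\Lambda^4$, which sets the price of naming more labels. We define $\Phi_P$ by \eqref{phi} with $P$ in place of $p$.

\subsection{Privatized Representatives and Counts}
The method has three elements.

\textbf{Privatized Representatives.} We choose $S$ by a noisy farthest-first traversal. Its size is selected from the set $\mathcal M$ consisting of $k$ and the powers of two below $k$. Write $L=|\mathcal M|$, so that $L\le2\Lambda$.

\textbf{Privatized Transport Graph.} Each label $j\notin S$ spreads one unit of mass over $S$, favoring nearby representatives. At a scale $s$, put
\begin{equation}
\phi_j(a)=\frac{e^{-d(j,a)/s}}{\sum_{b\in S}e^{-d(j,b)/s}},\qquad H(a)=\sum_{j\notin S}\phi_j(a),\qquad K_{ab}=\sum_{j\notin S}\phi_j(a)\phi_j(b).\label{soft}
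\end{equation}
The weights $K_{ab}$, $a\ne b$, define a complete graph on $S$ with
\begin{equation}
K(\partial A)=\sum_{j\notin S}\phi_j(A)\big(1-\phi_j(A)\big).\label{cut}
\end{equation}
This cut value plays two roles. One record changes $H(A)$ by only a small fraction of it. Also, an error in $H(A)$ as large as the whole cut value can be absorbed by labels close to $A$. So the noise across each cut should be proportional to $K(\partial A)$.

The graph is itself confidential, and publishing its $m^2$ weights would cost a factor $m$. However, one record changes every weight by a factor close to one. Sampling by effective resistance is then a private operation, and $O(m\Lambda)$ sampled edges reproduce all cuts.

\textbf{Privatized Counts.} We send an independent Gaussian flow along each sampled edge, in proportion to its weight. By the Flow Theorem, this noise hides any change that one record makes to $H$. Algorithm \ref{alg} gives the details.

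\begin{algorithm}[ht]
\KwData{The distances $d_X$ and parameters $\varepsilon,\delta,\Delta,P$}
\KwResult{A summary $(S,\nu)$ and an error bound $\hat r$}
For each $m\in\mathcal M$, start from $S_m=\{1\}$ and add $m-1$ labels in turn, drawing $j\notin S_m$ with probability proportional to $\exp\{d(j,S_m)/(2\tau\sqrt{mL})\}$\;
For each $m\in\mathcal M$, let $\varrho_m=\max_jd(j,S_m)$ and $\hat\varrho_m=\varrho_m+3\tau\Lambda+N(0,\tau^2L)$\;
Choose $m$ to minimize $\hat\varrho_m+\tau\sqrt{mP}$. Set $S=S_m$, $s=600\tau\Lambda\sqrt m$, $R=\hat\varrho_m+4s\Lambda$ and $\hat r=2R$. If $m\in\{1,k\}$, return $\nu\equiv k/m$\;
Compute \eqref{soft}. Draw $q=\lceil16m\Lambda\rceil$ edges $e_t=\{a_t,b_t\}$, with weights $w_t$, as in the Sparsifier Theorem\;
Set $c_t=w_te^{\zeta_t}$, with independent $\zeta_t\sim N(0,1/(256\Lambda))$\;
Set $G=H+\sum_t\xi_tc_t(\mathbf 1_{a_t}-\mathbf 1_{b_t})$, with independent $\xi_t\sim N(0,1/(256\Lambda))$\;
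Round $G$ to $\nu$ by Eq.~\eqref{round}
\caption{Private summary in a metric space}\label{alg}
\end{algorithm}

\subsection{Rounding}
Call a sampled edge \emph{heavy} if $c_t\ge1/(40q)$. Take a spanning tree of each component of the graph of heavy edges on $S$, and root it. Let $g_a$ be the total of $G$ over the subtree rooted at $a$, including $a$. Let $N_a$ be the integer nearest to $g_a$ if $a$ is a root, and $\lfloor g_a\rfloor$ otherwise. Set
\begin{equation}
\nu(a)=1+N_a-\sum_{b\text{ child of }a}N_b.\label{round}
\end{equation}
The leading $1$ is the label $a$ itself, which was left out of $H$. This step does not access the data.

\section{Application}
\subsection{Multivariate Mean Case}
Let record $i$ be $(x_{i1},\dots,x_{ik})$, with each $x_{ij}$ in the Euclidean unit ball of $\R^p$. For example, $x_{ij}$ may be patient $i$'s weighted contribution to the effect in subgroup $j$. The $k$ components may be arbitrarily dependent. Put $\hat\beta_j=n^{-1}\sum_ix_{ij}$ and $d_X(i,j)=\|\hat\beta_i-\hat\beta_j\|$, so that $\Delta=4/n$.

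Run Algorithm \ref{alg} with $P=p+\Lambda^4$. Then release, independently for $a\in S$,
\begin{equation}
\hat\beta_a^{priv}=\hat\beta_a+N(0,\tau^2mI_p),\qquad\hat r^{priv}=\hat r+3\tau\sqrt{mP}.\label{loc}
\end{equation}
Let $\hat\beta^{priv}$ be the list containing each $\hat\beta_a^{priv}$ exactly $\nu(a)$ times. For a score $f$ and a rank $i$, report
\begin{equation}
f_{(i)}(\hat\beta^{priv})\pm(\hat r^{priv}+s_n),\qquad s_n=\frac{1+\sqrt{2\ln(k/\alpha)}}{\sqrt n}.\label{ci}
\end{equation}
The subgroup recommended for $f$ is $\hat a=\arg\max_{a\in S}f(\hat\beta_a^{priv})$.

\subsection{Metrics without Coordinates}
Algorithm \ref{alg} needs only the distance matrix. For $k$ treatment rules, let $d_X(i,j)$ be the fraction of patients on whom rules $i$ and $j$ disagree, so that $\Delta=1/n$. The empirical value of a rule is 1-Lipschitz in this metric for every per-patient benefit in $[-1,1]$. By \eqref{ranks}, the $m$ weighted rules reproduce all ranked values up to $\hat r$, for all such benefits at once. A later private evaluation thus needs budget for only $m$ rules. Similarly, $k$ biomarkers can be compared by the Kolmogorov distance between their empirical distributions, with $\Delta=2/n$.

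\section{Optimality Theory}
Below, $C$ and $c$ are positive absolute constants. Running time is measured in real arithmetic with exact sampling. All proofs are in the Appendix.

\begin{theorem}\label{t1}
Under \eqref{sens}, Algorithm \ref{alg} is $(\varepsilon,\delta)$-DP and runs in time polynomial in $k$ and $\Lambda$. For every data set, with probability at least $1-\delta/2$, it returns a summary with
\[
W(\nu)\le\hat r\qquad\text{and}\qquad\hat r+\tau\sqrt{|S|P}\le C\,\Phi_P.
\]
In particular, for $P=\Lambda^4$ the error is at most $C\min_m\{r_m+\tau\sqrt m\,\Lambda^2\}$.
\end{theorem}

For a list $\beta$ in $\R^p$, write $\Phi_p(\beta)$ for \eqref{phi} computed from its Euclidean distances.

\begin{theorem}\label{t2}
Let $\hat\beta_1,\dots,\hat\beta_k\in\R^p$ be any statistics that each move by at most $\Delta/2$ between neighbors. Algorithm \ref{alg} with $P=p+\Lambda^4$, followed by \eqref{loc}, is $(\varepsilon,\delta)$-DP. With probability at least $1-\delta$,
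\[
W(\hat\beta^{priv},\hat\beta)\le\hat r^{priv}\le C\,\Phi_{p+\Lambda^4}(\hat\beta).
\]
\end{theorem}

\begin{corollary}\label{cor}
In Section 4.1, let the records be i.i.d.\ with means $\beta_j$. With probability at least $1-\alpha-\delta$, the following hold for all 1-Lipschitz $f$ simultaneously. The interval \eqref{ci} contains $f_{(i)}(\beta)$ for every rank $i$. The interval for $i=1$ also contains $f(\beta_{\hat a})$. The half-width is at most $C\{s_n+\Phi_{p+\Lambda^4}(\beta)\}$.
\end{corollary}

No condition on ties or gaps is needed. The next theorem shows that the privacy term cannot be improved, even by a procedure that knows the parameters approximately and only has to handle maxima.

\begin{theorem}\label{t3}
Consider the records of Section 4.1, with $\delta\le n^{-2}$. Fix a list $\beta^0$ with $\|\beta^0_j\|\le1/2$, and put $\Phi=\Phi_p(\beta^0)$. Assume $250\tau\sqrt\ell\le\Phi\le1$, and let
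\[
U=\{\beta:\max_j\|\beta_j-\beta_j^0\|\le\Phi\}.
\]
For every $(\varepsilon,\delta)$-DP mechanism that outputs a finite nonempty set $\hat B\subset\R^p$:
\begin{enumerate}
\item[(a)] some data set has $\hat\beta\in U$ and $\Pr\{d_H(\hat B,\hat\beta)>c\Phi\}>1/10$;
\item[(b)] some distribution of i.i.d.\ records has $\beta\in U$ and $\Pr\{d_H(\hat B,\beta)>c\Phi\}>1/10$.
\end{enumerate}
\end{theorem}

The lower restriction on $\Phi$ excludes only errors of order $\ln(1/\delta)/(n\varepsilon)$. It is automatic when $p\ge250^2\ell$, since $\Phi\ge\tau\sqrt p$. Part (b) is also a lower bound for CIs. If intervals of half-width $w$ cover the maxima of all Lipschitz scores, then any list consistent with them is within Hausdorff distance $2w$ of the truth.

Moving each point by at most $\Phi$ changes each $r_m$ by at most $2\Phi$. Hence throughout $U$,
\[
\Phi_{p+\Lambda^4}(\beta)\le\Big(2+\sqrt{1+\Lambda^4/p}\Big)\Phi.
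\]
Theorems \ref{t2} and \ref{t3} therefore match up to an absolute constant when $p\ge C\Lambda^4$, and up to $O(\Lambda^2)$ in every dimension.

Two examples show the gain over the cost $\tau\sqrt{kp}$ of publishing all estimates. If the parameters take $m_0$ distinct values, the privacy term is $O(\tau\sqrt{m_0P})$. If $r_m\lesssim m^{-1/d_0}$, as on a bounded surface of dimension $d_0$, and $\tau\sqrt P\le1$, the privacy term is
\[
O\big((\tau\sqrt P)^{2/(d_0+2)}\big).
\]
For constant $\varepsilon$ and polylogarithmic $P$, this is $n^{-2/(d_0+2)}$ up to logarithms. It is below the sampling error for curves, comparable to it at $d_0=2$, and above it for $d_0>2$.

\section{Conclusion}
For inference on all extrema of $k$ parameters, the price of privacy is set by the number of parameters that are distinguishable at the target accuracy. The other parameters can be counted at only a polylogarithmic overhead, in any metric space and in polynomial time.

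The method requires bounded sensitivity and $\delta>0$, whereas \citet{fu2023} work with pure DP. We have not optimized the constants or run experiments, and we do not claim that the sampling term $s_n$ is locally optimal. In low dimension a factor $\Lambda^2$ separates our bounds. Some dependence on $k$ must remain in Theorem \ref{t2}, since for $p=1$ the problem contains the interior point problem \citep{bnsv2015}.

\appendix
\section{Proof of Theorem \ref{t1}}
The running time is immediate. We use $e^{-\Lambda}=\delta/(20k)$, $\Lambda e^{-\Lambda}\le0.032$ and $q\le17m\Lambda$. Statements about lines 4--7 refer to the case $1<m<k$, in which all $K_{ab}$ are positive.

\subsection{The sampled graph}
Condition on lines 1--3. Let $\mathcal E$ be the event that the conclusion of the Sparsifier Theorem holds and that $|\zeta_t|,|\xi_t|\le1/8$ for all $t$. Since $1/8$ is $2\sqrt\Lambda$ standard deviations,
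\[
\Pr(\mathcal E^c)\le2me^{-2\Lambda}+4qe^{-2\Lambda}\le\delta/8.
\]
As $2e^{1/8}\le3$, on $\mathcal E$ we have, for all $A\subseteq S$,
\begin{gather}
\tfrac13K(\partial A)\le c(\partial A)\le3K(\partial A),\label{spars}\\
|G(A)-H(A)|\le\tfrac18c(\partial A)\le K(\partial A).\label{noise}
\end{gather}

\subsection{Privacy}
Fix neighbors $X,X'$, and mark quantities computed from $X'$ with a prime. We show that each of lines 1, 2, 4, 5 and 6 has cost at most $\kappa$, with one exception in line 6 that is handled at the end.

\emph{Lines 1 and 2.} Each draw for $S_m$ is $(\kappa/\sqrt{mL},0)$-DP. The squared costs sum to at most $\sum_{m\in\mathcal M}m\kappa^2/(mL)=\kappa^2$. Given the sets $S_m$, each $\varrho_m$ changes by at most $\Delta$. So line 2 has cost at most $\Delta\sqrt L/(\tau\sqrt L)=\kappa$.

\emph{Lines 4 and 5.} Put $h=\Delta/s=\kappa/(600\Lambda\sqrt m)$. Between $X$ and $X'$, each $\phi_j(a)$ changes by a factor in $[e^{-2h},e^{2h}]$, and each $K_{ab}$ by a factor in $[e^{-4h},e^{4h}]$. Effective resistances are nonincreasing in the weights and homogeneous of degree $-1$. Hence each $\Omega_e$ also changes by a factor in $[e^{-4h},e^{4h}]$.

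Each edge draw is therefore $(8h,0)$-DP, and releasing the edges has cost at most $8h\sqrt q\le\kappa$. The weights $w_t$ are not released. Given the edges, each $\ln w_t$ changes by at most $4h$, so line 5 has cost at most $64h\sqrt{q\Lambda}\le\kappa$.

\emph{Line 6.} Let $A$ be a nonempty proper subset of $S$, and put $x=\phi_j(A)$. The odds $x/(1-x)$ change by a factor $\lambda\in[e^{-2h},e^{2h}]$, so
\[
|\phi_j'(A)-x|=\frac{|\lambda-1|\,x(1-x)}{1+(\lambda-1)x}\le(e^{2h}-1)\,x(1-x)\le3h\,x(1-x).
\]
Summing over $j$ and using \eqref{cut} gives $|H(A)-H'(A)|\le3hK(\partial A)$. This also holds for $A=S$, since $H(S)=H'(S)=k-m$.

Call the outputs of lines 1--5 \emph{good} if the left inequality of \eqref{spars} holds for all $A$, with $K$ computed from $X$. For good outputs, $|H(A)-H'(A)|\le9h\,c(\partial A)$. The Flow Theorem gives
\[
H-H'=\sum_tu_tc_t(\mathbf 1_{a_t}-\mathbf 1_{b_t}),\qquad|u_t|\le9h.
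\]
Thus $G$ under $X$ and $G$ under $X'$ are the same function of $\xi+u$ and of $\xi$, respectively. The cost is at most
\[
16\sqrt\Lambda\,\|u\|\le144h\sqrt{q\Lambda}\le\frac{144\sqrt{17}}{600}\,\kappa\le\kappa.
\]

\emph{Composition.} Consider a modified run on $X$ that uses $H'$ in line 6 whenever the earlier outputs are not good. It is within total variation distance $\delta/8$ of the true run on $X$. Compared with the run on $X'$, its line 6 has cost at most $\kappa$ for all earlier outputs.

Allow one more step of cost $\kappa$, to be used in Theorem \ref{t2}. The total squared cost is at most $6\kappa^2$, and $3\kappa^2+\kappa\sqrt{12\ell}\le\varepsilon$. The Composition Theorem with $\delta'=\delta/2$ gives Definition 1 with parameters $(\varepsilon,\delta/2+\delta/8)$. Lines 3 and 7 are post-processing.

\subsection{The representatives}
Line 1 makes at most $3k$ draws. Except with probability $3k^2e^{-2\Lambda}+2Le^{-2\Lambda}\le\delta/100$, two things hold. Every label drawn for $S_m$ has a score within $4\tau\Lambda\sqrt{mL}$ of the largest, and every Gaussian in line 2 is at most $3\tau\Lambda$ in absolute value. We assume both from now on.

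Let $m\in\mathcal M$ with $m<k$. At every stage of the traversal the largest score is at least $\varrho_m$. So $S_m$ and a label farthest from it form $m+1$ labels at pairwise distances at least $\varrho_m-4\tau\Lambda\sqrt{mL}$. Two of them are within $r_m$ of the same optimal center. Therefore
\begin{equation}
\varrho_m\le\hat\varrho_m\le2r_m+4\tau\Lambda\sqrt{mL}+6\tau\Lambda.\label{rad}
\end{equation}
This also holds for $m=k$, where $\varrho_k=0$.

For each $m'\le k$, the set $\mathcal M$ has an element in $[m',2m']$. By \eqref{rad}, $L\le2\Lambda$ and $P\ge\Lambda^4$, the selected $m$ satisfies
\[
\hat\varrho_m+\tau\sqrt{mP}\le16\,\Phi_P.
\]
Since $\hat r=2\hat\varrho_m+4800\tau\Lambda^2\sqrt m$, the second inequality of the theorem follows. If $m\in\{1,k\}$, then $W(\nu)=\varrho_m\le\hat r$ and we are done.

\subsection{The counts}
Let $1<m<k$. Every label is within $\hat\varrho_m$ of $S$, so $\phi_j(a)\le e^{-4\Lambda}$ whenever $d(j,a)>R$. Hence
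\[
\theta:=\sum_{j\notin S}\ \sum_{a:\,d(j,a)>R}\phi_j(a)\le k^2e^{-4\Lambda}\le1/100.
\]

\emph{Heavy edges are short.} Call $\{a,b\}$ long if $d(a,b)>2R$. For each $j$, at least one endpoint of a long edge is farther than $R$ from $j$. So the long edges have total $K$-weight at most $\theta$. Their total sampled weight $\sum_{t:\,e_t\text{ long}}w_t$ therefore has expectation at most $\theta$.

By Markov's inequality, this sampled weight is below $1/(80q)$ except with probability $80q\theta\le\delta/100$. Assume that it is, and assume $\mathcal E$. Then no long edge is heavy. The failure probabilities so far sum to less than $\delta/2$.

\emph{The noisy counts are local.} Write $A^r=\{j\in[k]:d(j,A)\le r\}$. By \eqref{cut} and \eqref{noise},
\[
\sum_{j\notin S}\phi_j(A)^2\le G(A)\le\sum_{j\notin S}\phi_j(A)\big(2-\phi_j(A)\big).
\]
In particular $G\ge0$. On the right, each term is at most $1$, and the terms with $j\notin A^R$ sum to at most $2\theta$. Thus
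\begin{equation}
G(A)\le|A^R\setminus S|+2\theta.\label{local}
\end{equation}

\emph{Components have nearly integer mass.} Let $V$ range over the components of the heavy graph. Only edges that are not heavy join different components, so $\sum_Vc(\partial V)\le2q/(40q)=1/20$. By \eqref{spars}, $\sum_VK(\partial V)\le3/20$.

Since $\min(x,1-x)\le2x(1-x)$ on $[0,1]$, Eq.~\eqref{cut} shows that $H(V)$ is within $2K(\partial V)$ of an integer. By \eqref{noise}, $G(V)$ is within $3K(\partial V)$ of an integer. Put $z_a=g_a-N_a$. Then
\begin{equation}
\sum_{a\text{ root}}|z_a|\le\frac9{20},\qquad0\le z_a<1\ \text{ if $a$ is not a root}.\label{frac}
\end{equation}

\emph{The matching.} Eq.~\eqref{round} can be written as
\[
\nu(a)=1+G(a)-z_a+\sum_{b\text{ child of }a}z_b,
\]
so the integer $\nu(a)$ is positive. The integer $\nu(S)$ differs from $m+G(S)=k$ by at most $9/20$, so it equals $k$. Thus $(S,\nu)$ is a summary.

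Fix $A\subseteq S$, and let $B$ be the set of children of members of $A$ that lie outside $A$. Heavy edges are short, so $A\cup B\subseteq A^{2R}\cap S$. Sum the last display over $A$. The terms from tree edges inside $A$ cancel, and \eqref{local} and \eqref{frac} give
\[
\nu(A)\le|A|+|B|+G(A)+\tfrac9{20}\le|A^{2R}|+2\theta+\tfrac9{20}<|A^{2R}|+1.
\]
Both $\nu(A)$ and $|A^{2R}|$ are integers, so $\nu(A)\le|A^{2R}|$. By Hall's theorem, the $k$ copies of the representatives can be matched to the $k$ labels within distance $2R=\hat r$. \hfill$\square$

\section{Proofs of Theorem \ref{t2} and Corollary \ref{cor}}
Given $S$, the vector $(\hat\beta_a)_{a\in S}$ changes by at most $\Delta\sqrt m$. So \eqref{loc} has cost at most $\kappa$, which was reserved in Section A.2. By Gaussian concentration, except with probability $me^{-2\Lambda}\le\delta/2$,
\begin{equation}
\max_{a\in S}\|\hat\beta_a^{priv}-\hat\beta_a\|\le\tau\sqrt m\,(\sqrt p+2\sqrt\Lambda)\le3\tau\sqrt{mP}.\label{locerr}
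\end{equation}
Theorem \ref{t2} follows from Theorem \ref{t1} and the triangle inequality for $W$.

For the corollary, $\E\|\hat\beta_j-\beta_j\|\le n^{-1/2}$, and one record changes this norm by at most $2/n$. McDiarmid's inequality and a union bound give $\max_j\|\hat\beta_j-\beta_j\|\le s_n$ with probability at least $1-\alpha$. Coverage of the ranks follows from \eqref{ranks}, and coverage of $f(\beta_{\hat a})$ follows from \eqref{locerr}. Finally, $r_m(\hat\beta)\le r_m(\beta)+2s_n$ gives the bound on the half-width. \hfill$\square$

\section{Proof of Theorem \ref{t3}}
Here $\tau=20\sqrt\ell/(n\varepsilon)$. We show that an accurate mechanism would privately estimate the column means of a table with too few rows.

\emph{The hard family.} Take a maximal set $Z$ of labels whose points $\beta^0_a$ are pairwise more than $\Phi/2$ apart. Let $m=|Z|$ and $M=mp$. Assign each label $j$ to some $a(j)\in Z$ within distance $\Phi/2$, with $a(j)=j$ on $Z$. Then $r_m\le\Phi/2$, so the definition of $\Phi$ gives
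\begin{equation}
\Phi\le2\tau\sqrt M.\label{pack}
\end{equation}
Set
\[
c_1=10^{-4},\qquad g=\Big\lfloor\frac{\ell}{2\varepsilon}\Big\rfloor\ge\frac{\ell}{4\varepsilon},\qquad N=\Big\lfloor\frac{c_1n\Phi}g\Big\rfloor.
\]
The assumption $\Phi\ge250\tau\sqrt\ell$ gives $N\ge1$. Let $\vartheta=Ng/n$ in case (a), and $\vartheta=e^{-5}Ng/n$ in case (b). In both cases $e^{-5}c_1\Phi/2\le\vartheta\le c_1\Phi$.

Split a vector $y\in\{-1,0,1\}^M$ into blocks $y_a\in\R^p$, $a\in Z$. It defines a record $x(y)$ with components
\[
x_j(y)=\beta^0_{a(j)}+\frac{y_{a(j)}}{2\sqrt p},
\]
which lie in the unit ball. Let $Y$ be a table with rows $y^1,\dots,y^N\in\{-1,1\}^M$ and mean $\bar Y$. In case (a), the data consist of $g$ copies of each $x(y^i)$, padded with copies of $x(0)$. In case (b), each record independently equals $x(0)$ with probability $1-\vartheta$, and otherwise equals $x(y^i)$ for a uniform $i$. In both cases the target list is
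\[
\beta^0_{a(j)}+\frac{\vartheta\,\bar Y_{a(j)}}{2\sqrt p},\qquad j\in[k].
\]
It belongs to $U$.

\emph{Decoding.} Let $c=e^{-5}c_1/80$, so that $c\Phi\le\vartheta/40$. Suppose the theorem fails. Then for every $Y$, the Hausdorff error is at most $\vartheta/40$ with probability at least $9/10$.

For $a\in Z$, let $\hat b_a$ be the point of $\hat B$ nearest to $\beta_a^0$. Let $F_a$ be $2\sqrt p\,(\hat b_a-\beta^0_a)/\vartheta$, clipped to $[-1,1]^p$. On the success event, $\hat b_a$ is within $\vartheta$ of $\beta_a^0$ and within $\vartheta/40$ of some target point. By the separation of $Z$, that point is the target of $a$. Hence $\|F_a-\bar Y_a\|\le\sqrt p/20$. Since $\|F-\bar Y\|\le2\sqrt M$ always,
\begin{equation}
\E\|F(Y)-\bar Y\|\le\Big(\frac1{20}+\frac2{10}\Big)\sqrt M=\frac{\sqrt M}4\quad\text{for every }Y.\label{acc}
\end{equation}

\emph{Privacy of the table.} In case (a), a row of $Y$ is used in $g$ records. In case (b), it is used in a binomial number of records with mean $e^{-5}g$, which exceeds $g$ with probability at most $e^{-4g}\le\delta$. By group privacy, $F$ is $(\varepsilon_1,\delta_1)$-DP in the rows of $Y$, where
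\[
\varepsilon_1=\ell/2\ge1,\qquad\delta_1=ge^{g\varepsilon}\delta+\delta\le2g\sqrt\delta.
\]

\emph{Fingerprinting.} Draw $v$ uniformly from $[-1,1]^M$. Given $v$, draw the entries of $Y$ independently, with $\E y^i=v$. Put $T_i=\langle F(Y),y^i-v\rangle$.

For a coordinate $l$, the function $\psi(v_l)=\E[F_l\mid v_l]$ is a polynomial, and differentiating the likelihood gives
\[
(1-v_l^2)\,\psi'(v_l)=\E\Big[F_l\sum_i(y^i_l-v_l)\ \Big|\ v_l\Big].
\]
Integrate by parts and sum over $l$. Using $\E\langle v,\bar Y\rangle=M/3$, $\|v\|\le\sqrt M$ and \eqref{acc}, we get
\begin{equation}
\sum_i\E T_i=2\,\E\langle v,F\rangle\ge2\Big(\frac M3-\frac M4\Big)=\frac M6.\label{corr}
\end{equation}

Let $Y'$ be $Y$ with row $i$ redrawn. Given $v$, the vector $F(Y')$ is independent of $y^i$. Hoeffding's inequality gives $\Pr\{\langle F(Y'),y^i-v\rangle>t\}\le e^{-t^2/(2M)}$. By privacy,
\[
\Pr(T_i>t)\le e^{\varepsilon_1-t^2/(2M)}+\delta_1.
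\]
Since $T_i\le2M$, integrating over $t\in[0,2M]$ yields
\[
\E T_i\le\sqrt{2M\varepsilon_1}+\sqrt{\pi M/2}+2M\delta_1\le3\sqrt{M\varepsilon_1}+2M\delta_1.
\]
Together with \eqref{corr}, this gives
\[
\frac16\le3N\sqrt{\varepsilon_1/M}+2N\delta_1.
\]
By \eqref{pack}, $N\le160c_1\sqrt{M/\ell}$, so the first term on the right is at most $340c_1$. The second is at most $4Ng\sqrt\delta\le4c_1n\Phi\sqrt\delta\le4c_1$. Their sum is below $1/6$, a contradiction. \hfill$\square$

\end{document}
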